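# STRICT AND UNIFORM ADMISSION GAPS FOR RÉNYI DIFFERENTIAL PRIVACY HISTORIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An accountant that knows past releases only through Rényi differential privacy (RDP) bounds can handle a new, independent request in two ways. It can keep the request's privacy profile, or it can add the request's RDP to the record and convert the sum optimally. We determine exactly when the two differ for finitely many orders. For every record and every informative request with finite RDP at those orders, keeping the profile gives a strictly smaller $\delta$ at every $\varepsilon$, with one exception: a request with a two-valued likelihood ratio, after a history known to disclose nothing, on an explicit interval of thresholds. We quantify the gap through a discounted moment update whose two request constants cannot be lowered. For symmetric requests and records on finitely many orders, outside the exceptional case, the gap in $\varepsilon$ has a positive lower bound over all caps $\delta$ that require positive $\varepsilon$. For a Gaussian request of strength $\mu$, the smallest gap over all such records and caps is positive. It is asymptotic to $\alpha_{\min}\mu^2/2$ as $\mu\to0$ and to $(\log\mu)/(\alpha_{\max}-1)$ as $\mu\to\infty$, where $\alpha_{\min}$ and $\alpha_{\max}$ are the extreme saved orders.

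## 1 Introduction

A release can be admitted only if it fits within a public privacy budget together with everything released earlier. Often the earlier releases survive only as a vector of RDP bounds, called the receipt, while the new mechanism is known exactly. The usual RDP update reduces the new mechanism to a vector as well. We ask when this reduction costs privacy budget and how much it must cost.

Anonymous (2027) formulated this comparison and proved two separations in their Theorem 2. Both use the single order two and historical moment bounds $1+\eta$. The first concerns randomized response of strength $a\ge a_0\simeq2.4812$, at threshold $e^\varepsilon=2a-1$, with $\eta<(2a^2+3a-1)^{-2}$. The second concerns Gaussian requests with $\mu\le4$, at $\varepsilon=0$, again with small $\eta$. The proofs find a gap for the request alone and then allow $\sqrt\eta$ for the history. They leave open whether a substantial history, more orders, or another threshold can close the gap.

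Section 4 answers this question for every finite order set and every informative request with finite moments. The gap closes only for a binary request after a history known to disclose nothing, and then only on an explicit interval. For other requests and receipts, even infinitely many orders leave a gap wherever the composed profile exceeds its trivial lower bound.

Section 5 explains the gap quantitatively. A privacy profile is determined by binary tests, and a binary test of a product cannot use the full product of the moments. We prove two inequalities that bound what it can use. Section 6 converts them into a saving in $\varepsilon$ for symmetric requests and receipts on finitely many orders. For a nonbinary request, a fixed positive saving survives every such receipt and every cap that requires positive $\varepsilon$. We determine the best such constant exactly under a size condition on the request, and asymptotically at both ends of the Gaussian family.

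## 2 Related Work

Additive RDP composition is due to Mironov (2017). The best guarantee implied by a collection of RDP bounds is described by Bernoulli pairs (Balle et al., 2020; Asoodeh et al., 2021; Zhu et al., 2022; Riess et al., 2026). This optimal conversion is our benchmark, so the gaps below apply to every valid conversion of the summed bounds. Riess et al. (2026) observe that it is inexact for the Gaussian mechanism, and they prove that it recovers randomized response in isolation from its full RDP curve.

The closest work is Anonymous (2027), from which we take the model, the terminology, and the two admission values. Chen et al. (2026, Corollary 9) show that converting positive zero-concentrated DP (zCDP) budgets to Gaussian DP (Dong et al., 2022) before composing is strictly better than converting afterwards. For a zCDP history and a Gaussian request, this gives a separation at $\varepsilon=0$. Theorem 1 gives it at every $\varepsilon$.

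One of our request constants is the exponentiated 2-cut of Rényi divergence introduced by Balle et al. (2020), who show that the 2-cut can be smaller than the full divergence. It is also called the test-measured divergence (Mosonyi & Hiai, 2022). Our contribution concerns its behavior under composition with an unknown history. The proofs also use the power-law conversion constant of Balle et al. (2020) and Canonne et al. (2020), exponential tilting as in Alghamdi et al. (2022), and the two-point decomposition familiar from Skorokhod embedding.

## 3 Receipts, Requests, and Binary Tests

Fix one ordered pair of neighboring datasets. A *likelihood ratio* is a strictly positive random variable of mean one, representing $dP/dQ$ under $Q$.

**Historical receipt.** Let $\mathcal A\subset(1,\infty)$ be a nonempty set of orders, possibly infinite, and let $S=\{\alpha,1-\alpha:\alpha\in\mathcal A\}$. For $B\in[1,\infty)^S$, let $\mathcal U(B)$ be the class of likelihood ratios with $\mathbb EZ^s\le B_s$ for all $s\in S$. The optimal conversion of these bounds at threshold $\gamma=e^\varepsilon$ is

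$$C(\gamma;B)=\sup_{Z\in\mathcal U(B)}\mathbb E(Z-\gamma)_+ .$$

A *receipt* is a vector $M\in[1,\infty)^S$, and the compatible histories are the $X\in\mathcal U(M)$. The receipt is *null* if only $X=1$ is compatible. For finite $\mathcal A$, this happens exactly when some $M_s$ equals one.

**Fixed request and admission values.** Throughout, the request $F$ has a nonconstant likelihood ratio $Y$, independent of the history, with $N_s=\mathbb EY^s<\infty$ for all $s\in S$. It is *binary* if $Y$ takes two values. Its profile is $h_F(t)=\mathbb E(Y-t)_+$. The two values to be compared are

$$W_F(\gamma;M)=\sup_{X\in\mathcal U(M)}\mathbb E(XY-\gamma)_+,\qquad C_{\rm agg}(\gamma;M)=C(\gamma;MN),$$

where $MN$ is the entrywise product. They satisfy $(1-\gamma)_+\le h_F(\gamma)\le W_F\le C_{\rm agg}$. Every cap in $[W_F,C_{\rm agg})$ is met in this direction by all compatible compositions, but cannot be certified from the multiplied moments.

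Randomized response (RR) of strength $a>1$ has $Y=a$ with probability $1/(a+1)$ and $Y=1/a$ otherwise. The Gaussian request of strength $\mu>0$ has $Y=\exp(\mu G-\mu^2/2)$ with $G$ standard normal.

**Symmetry.** The *reversal* $Z^*$ of a likelihood ratio is defined by $\mathbb Ef(Z^*)=\mathbb E[Zf(1/Z)]$. It exchanges the two datasets, and $\mathbb E(Z^*)^s=\mathbb EZ^{1-s}$. A request is *symmetric* if $Y^*$ has the law of $Y$, as for Gaussian, Laplace, and RR requests. A receipt is *symmetric* if $M_\alpha=M_{1-\alpha}$ for all $\alpha$, as for an ordinary RDP guarantee.

**What a test retains.** The tests of the request form the set

$$\mathcal T=\{(\mathbb E[Y\varphi(Y)],\ \mathbb E\varphi(Y)):\ 0\le\varphi\le1\},\qquad \mathcal T^+=\{(p,q)\in\mathcal T:p\ge q\}.$$

For $s\notin[0,1]$, put

$$m_s(p,q)=p^sq^{1-s},\qquad b_s(p,q)=m_s(p,q)+m_s(1-p,1-q),$$

with $m_s(0,0)=0$. Our two request constants are

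$$\overline N_s=\max_{\mathcal T}b_s,\qquad K_s=\max_{\mathcal T}m_s .$$

The first is the largest moment retained by a binary test. The second is the largest contribution of one outcome of a test. Lemma 6 shows that $1\le K_s\le\overline N_s\le N_s$, that $K_s<N_s$ always, and that $\overline N_s<N_s$ unless the request is binary.

## 4 When Compressing the Request Changes Admission

For $0<y_0<y_1$, define

$$\gamma_s(y_0,y_1)=\frac{\int_{y_0}^{y_1}y^{s-1}\,dy}{\int_{y_0}^{y_1}y^{s-2}\,dy}\in(y_0,y_1).$$

This is a Stolarsky mean. It is the arithmetic mean for $s=2$ and the harmonic mean for $s=-1$.

**Theorem 1 (Separation criterion).**

*(a) Suppose the request is not binary or the receipt is not null. Then*

$$W_F(\gamma;M)<C_{\rm agg}(\gamma;M)$$

*at every $\gamma>0$ with $W_F(\gamma;M)>(1-\gamma)_+$. If $\mathcal A$ is finite, or if the request is Gaussian, the strict inequality holds at every $\gamma>0$.*

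*(b) Suppose $\mathcal A$ is finite, the receipt is null, and $Y$ takes the two values $y_0<y_1$. Then $W_F(\gamma;M)=C_{\rm agg}(\gamma;M)$ if and only if*

$$\min_{s:\,M_s=1}\gamma_s(y_0,y_1)\ \le\ \gamma\ \le\ \max_{s:\,M_s=1}\gamma_s(y_0,y_1).$$

In the order-two setting of Anonymous (2027), Gaussian requests therefore separate for all $\mu>0$, $\eta\ge0$, and $\gamma>0$. RR requests separate for all $a>1$, $\eta>0$, and $\gamma>0$. At $\eta=0$, they separate exactly when $\gamma$ lies outside $[\,2/(a+a^{-1}),\ (a+a^{-1})/2\,]$.

The proof of (a) starts from a worst compatible product and replaces it by its optimal binary test. This preserves the privacy value and lowers every moment. The freed moments then pay for a strictly larger privacy value. No estimate of the history's contribution is needed, so the history may be arbitrarily large.

For infinite $\mathcal A$, the condition $W_F>(1-\gamma)_+$ cannot simply be deleted. With the full RDP curves of an RR history and an RR request, both values vanish at large thresholds.

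## 5 A Discounted Moment Update

To measure the gap, we replace the multiplied moments by

$$D_s=\min\{\,M_s\overline N_s,\ \ N_s+K_s(M_s-1)\,\}.$$

The discount is explicit:

$$M_sN_s-D_s=\max\{\,M_s(N_s-\overline N_s),\ \ (M_s-1)(N_s-K_s)\,\}.\tag{1}$$

Call $B\in[1,\infty)^S$ *valid* for $(F,M)$ if $W_F(\gamma;M)\le C(\gamma;B)$ for all $\gamma>0$.

**Theorem 2 (Discounted update).**

*(a) For every order set and receipt, $D$ is valid. Moreover, $D_s<M_sN_s$ unless the request is binary and $M_s=1$.*

*(b) Every valid $B$ has $B_s\ge\overline N_s$ for all $s\in S$. If $\mathcal A$ is finite with largest order $\alpha$ and the receipt is not null, then also $B_\alpha\ge1+K_\alpha(M_\alpha-1)$.*

*(c) Let $\mathcal A=\{\alpha\}$, let the request be RR with $a^\alpha\ge a+1$, and let $M_\alpha=M_{1-\alpha}\ge(a^{2\alpha}+a^{2-2\alpha})/(a^2+1)$. Then $D$ is the smallest valid vector.*

By (b), $\overline N_s$ is the smallest multiplier that works for all receipts, and $K_\alpha$ is the smallest possible slope at the largest order. The first term in (1) is the loss from reducing a nonbinary request to a test. The second appears as soon as $M_s>1$, and it covers binary requests. For RR at order two, $N_2=a-1+a^{-1}$ and $K_2=\max\{1,a^2/(a+1)\}$, so the usual bound $N_2+\eta N_2$ becomes $N_2+\eta K_2$.

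The constants depend only on the request, so they can be computed once and used with an existing conversion routine. The vector $D$ certifies the current admission only. It need not bound the moments of the composition, and the stored receipt must still be updated to $MN$.

## 6 The Budget Recovered by Retaining the Request

In this section $\mathcal A$ is finite. Let $\varepsilon_W(\delta)$ and $\varepsilon_{\rm agg}(\delta)$ be the least $\varepsilon\ge0$ at which $W_F(e^\varepsilon;M)$ and $C_{\rm agg}(e^\varepsilon;M)$, respectively, are at most $\delta$. For caps that require positive $\varepsilon$, define the *saving*

$$\Delta(\delta;M)=\varepsilon_{\rm agg}(\delta)-\varepsilon_W(\delta),\qquad 0<\delta<W_F(1;M).$$

### 6.1 A saving that is uniform in the cap

Two quantities govern the saving, and both depend only on the request:

$$\sigma_\alpha=\max\{\Delta\ge0:\ b_\alpha(p,e^{-\Delta}q)\le N_\alpha\text{ on }\mathcal T^+\},\qquad \tau_\alpha=\frac{1}{\alpha-1}\log\frac{N_\alpha}{K_\alpha}.$$

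Lemma 11 shows that

$$\frac1{\alpha-1}\log\max\Big\{\frac{N_\alpha}{\overline N_\alpha},\frac{N_\alpha-1}{K_\alpha}\Big\}\le\sigma_\alpha\le\tau_\alpha.\tag{2}$$

In particular, $\sigma_\alpha>0$ for every nonbinary request.

**Theorem 3 (Uniform saving).** *Let $\mathcal A$ be finite and the request symmetric.*

*(a) For every symmetric receipt and every $0<\delta<W_F(1;M)$,*

$$\Delta(\delta;M)\ \ge\ \min_{\alpha\in\mathcal A}\max\Big\{\sigma_\alpha,\ \frac1{\alpha-1}\log\frac{M_\alpha N_\alpha}{D_\alpha}\Big\}.$$

*The right side is positive unless the request is binary and the receipt is null.*

*(b) Let $\Delta_*$ be the infimum of the saving over all these receipts and caps. Then*

$$\min_\alpha\sigma_\alpha\le\Delta_*\le\min_\alpha\tau_\alpha .$$

*If $K_\alpha\ge4$ at an order minimizing $\sigma_\alpha$, then $\Delta_*=\min_\alpha\sigma_\alpha$, and the receipt $M\equiv1$ attains this value.*

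*(c) If the infimum is restricted to receipts with all entries at least $r$, it converges to $\min_\alpha\tau_\alpha$ as $r\to\infty$.*

Under the size condition in (b), the empty history is thus the least favorable one for retaining the request. For other requests we bracket $\Delta_*$ without determining it. The bracket is asymptotically exact at both ends of the Gaussian family.

**Corollary 4 (Gaussian requests).** *Fix a finite $\mathcal A$ with extreme orders $\alpha_{\min},\alpha_{\max}$, and put $k_\alpha=\sqrt{2\pi}\,(\alpha-1)^\alpha/\alpha^{\alpha-1}$. For the Gaussian request of any strength $\mu>0$, the infimum $\Delta_*$ over symmetric receipts and caps is positive, and*

$$\Delta_*\ge\min_{\alpha\in\mathcal A}\frac1{\alpha-1}\log\!\Big[k_\alpha\mu\big(1-e^{-\alpha(\alpha-1)\mu^2/2}\big)\Big].$$

*Furthermore,*

$$\Delta_*=(1+o(1))\frac{\alpha_{\min}\mu^2}{2}\quad(\mu\to0),\qquad \Delta_*=\frac{\log(k_{\alpha_{\max}}\mu)}{\alpha_{\max}-1}+o(1)\quad(\mu\to\infty).$$

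For a weak Gaussian request, the guaranteed saving is asymptotically its entire RDP cost at the smallest saved order. At the single order two, $k_2=\sqrt{\pi/2}$. The saving is then at least $0.9$ for $\mu=2$ and at least $1.6$ for $\mu=4$, for every $\eta$ and every cap that requires positive $\varepsilon$.

### 6.2 The saving at small caps

For a fixed receipt, the saving has an exact limit as the cap tends to zero. No symmetry is needed.

**Proposition 5 (Small caps).** *Let $\mathcal A$ be finite with largest order $\alpha$, and suppose the receipt is not null. Then*

$$\lim_{\gamma\to\infty}\frac{C_{\rm agg}(\gamma;M)}{W_F(\gamma;M)}=\frac{M_\alpha N_\alpha-1}{(M_\alpha-1)K_\alpha},\qquad \lim_{\delta\to0}\Delta(\delta;M)=\frac1{\alpha-1}\log\frac{M_\alpha N_\alpha-1}{(M_\alpha-1)K_\alpha}.$$

## 7 Conclusion

For finitely many orders, reducing an informative request to its moments loses admissions at every threshold, apart from an explicit interval for binary requests after a null receipt. The discounted update recovers part of this loss from two constants of the request. For symmetric nonbinary requests and symmetric receipts, the loss in $\varepsilon$ stays bounded away from zero however long the history grows.

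We have not determined the exact value of $\Delta_*$ for general weak requests, a uniform saving for asymmetric inputs, or the equality cases for binary requests and null receipts with infinitely many orders.

## A NOTATION AND LOCATION OF PROOFS

Write

$$c_\alpha=\frac{(\alpha-1)^{\alpha-1}}{\alpha^\alpha},\qquad g_\gamma(x)=\mathbb E(xY-\gamma)_+=x\,h_F(\gamma/x).$$

The function $g_\gamma$ is continuous, convex, and nondecreasing, with $0\le g_\gamma(x)\le x$. Conditioning on the history gives $W_F(\gamma;M)=\sup_X\mathbb Eg_\gamma(X)$, as in Anonymous (2027).

The *pair* of an event $E$ for a likelihood ratio $Z$ is $(p,q)=(\mathbb E[Z;E],\Pr(E))$. Since $Z>0$, it lies in $(0,1)^2$ or equals $(0,0)$ or $(1,1)$. The same is true for randomized tests. A *threshold event* is $\{Z>t\}$ or $\{Z\ge t\}$, and its pair has $p\ge q$.

| Result | Proof | Main tools |
|---|---|---|
| Theorem 1 | Section B.2 | Lemmas 7 and 8 |
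| Proposition 5 | Section B.3 | Lemma 6 |
| Theorem 2 | Section B.4 | Lemmas 7 and 9 |
| Theorem 3 | Section B.5 | Lemmas 9–11 |
| Corollary 4 | Section B.6 | Theorem 3 |

## B PROOFS

### B.1 Binary tests

Let $s\notin[0,1]$. Let $U,V\ge0$ be integrable, with $U=0$ wherever $V=0$, and conversely if $s<0$. Jensen's inequality under the measure proportional to $V$ gives

$$m_s(\mathbb EU,\mathbb EV)\le\mathbb E\,m_s(U,V),\tag{3}$$

with equality only if $U/V$ is constant on $\{V>0\}$. In particular, $m_s$ is convex and subadditive, and $b_s$ is convex.

For $0<q<p<1$, put $y_1=p/q$ and $y_0=(1-p)/(1-q)$. Then $\partial_pb_s=s(y_1^{s-1}-y_0^{s-1})$ and $\partial_qb_s=(1-s)(y_1^s-y_0^s)$, so

$$\nabla b_s(p,q)\ \text{ is a positive multiple of }\ \big(1,-\gamma_s(y_0,y_1)\big).\tag{4}$$

For $\alpha>1$ and $p,q>0$, optimizing at $t=(\alpha-1)p/(\alpha q)$ gives

$$\max_{t>0}t^{\alpha-1}(p-tq)=c_\alpha m_\alpha(p,q).\tag{5}$$

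**Lemma 6 (Request constants).** *The set $\mathcal T$ is compact, and $m_s,b_s$ are continuous on it for $s\in S$. We have $1\le K_s\le\overline N_s\le N_s$, $K_s<N_s$, and $\overline N_s>1$. If the request is not binary, then $\overline N_s<N_s$. For $\alpha\in\mathcal A$,*

$$\max_{t>0}t^{\alpha-1}h_F(t)=c_\alpha K_\alpha.\tag{6}$$

*Proof.* The set $\mathcal T$ is a continuous image of the weak-$*$ compact set $\{0\le\varphi\le1\}$. By (3), $m_s(p,q)\le\mathbb E[Y^s\varphi]$, which tends to zero with $q=\mathbb E\varphi$ because $Y^s$ is integrable. This gives continuity of $m_s$ at $(0,0)$, the only point in question. Applying it to $1-\varphi$ gives continuity of $b_s$.

Adding the bounds for $\varphi$ and $1-\varphi$ gives $b_s\le N_s$. Equality requires $Y$ to be constant on $\{\varphi>0\}$ and on $\{\varphi<1\}$, so that $Y$ is binary. The test $\varphi=1$ gives $K_s\ge1$. The equality $m_s=N_s$ would force $\varphi=1$, where $m_s=1<N_s$. The event $\{Y>1\}$ has $p>q$, hence $b_s>1$. Finally, (6) follows from (5) and $h_F(t)=\max_{\mathcal T}(p-tq)$. □

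The next lemma is the known Bernoulli description of optimal conversion cited in Section 2. We prove it in the form needed here. Define

$$\mathcal R(B)=\{(0,0),(1,1)\}\cup\{(p,q)\in(0,1)^2:\ b_s(p,q)\le B_s\ \text{for all }s\in S\}.$$

**Lemma 7 (Binary reduction).** *We have $C(\gamma;B)=\sup_{\mathcal R(B)}(p-\gamma q)$. In particular, $C(\gamma;B)\le c_\alpha B_\alpha\gamma^{1-\alpha}$ for each $\alpha\in\mathcal A$. If a likelihood ratio $Z$ satisfies $\mathbb E(Z-\gamma)_+\le C(\gamma;B)$ for all $\gamma>0$, then every test of $Z$ has its pair in $\mathcal R(B)$.*

*Proof.* For $Z\in\mathcal U(B)$, the pair of $\{Z>\gamma\}$ lies in $\mathcal R(B)$ by (3), and $p-\gamma q=\mathbb E(Z-\gamma)_+$. Conversely, a pair in $(0,1)^2$ defines the likelihood ratio with values $p/q$ and $(1-p)/(1-q)$ and probabilities $q$ and $1-q$. Its moments are $b_s(p,q)$, and its value is at least $p-\gamma q$. The two corners are covered by $Z=1$. The power bound follows from (5).

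The set $\mathcal R(B)$ is convex and contains the diagonal. It is closed because $b_\alpha$ or $b_{1-\alpha}$ diverges at every boundary point of the square other than $(0,0)$ and $(1,1)$. Suppose a test of $Z$ has pair $(p,q)\notin\mathcal R(B)$. Passing to the complementary test if necessary, assume $p>q$. There are reals $u,v$ with $up-vq>\sup_{\mathcal R(B)}(up'-vq')$. Comparison with $(q,q)$ and $(p,p)$ gives $u,v>0$. At $\gamma=v/u$ we get $\mathbb E(Z-\gamma)_+\ge p-\gamma q>C(\gamma;B)$, a contradiction. □

### B.2 The separation criterion

**Lemma 8 (Improvement at all orders).** *Let $Z$ be a likelihood ratio with at least three support points, let $\gamma>0$, and suppose $\mathbb E(Z-\gamma)_+>(1-\gamma)_+$. There is a two-valued likelihood ratio $Z'$ with*

$$\mathbb E(Z'-\gamma)_+>\mathbb E(Z-\gamma)_+,\qquad \mathbb E(Z')^s\le\mathbb EZ^s\quad\text{for all }s\notin[0,1].$$

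*Proof.* The hypothesis says that $Z$ has mass strictly on both sides of $\gamma$. The variable $Z$ is nonconstant on $\{Z\le\gamma\}$ or on $\{Z>\gamma\}$. Reversal exchanges the exponents $s$ and $1-s$, and

$$\mathbb E(Z^*-1/\gamma)_+=\{\mathbb E(Z-\gamma)_+-1+\gamma\}/\gamma .$$

The claim for $(Z,\gamma)$ is therefore equivalent to the claim for $(Z^*,1/\gamma)$. We may thus assume that $Z$ is nonconstant on an event $L$ equal to $\{Z\le\gamma\}$ or $\{Z<\gamma\}$.

Put $q=\Pr(L^c)$, $z_1=\mathbb E[Z\mid L^c]>\gamma$, and $z_0=\mathbb E[Z\mid L]<\gamma$. Then $\mathbb E(Z-\gamma)_+=q(z_1-\gamma)$. Fix $k>z_1/(z_1-\gamma)$. For small $t\ge0$, let $Z_t$ equal $z_1e^{-t}$ with probability $qe^{kt}$, and otherwise equal the number $z_0(t)$ that makes its mean one. Then $z_0(t)\to z_0>0$ as $t\to0$. The privacy value of $Z_t$ is $qe^{kt}(z_1e^{-t}-\gamma)$, whose derivative at zero is positive. It remains to check all moments for a single small $t>0$.

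Since $Z$ is nonconstant on $L$, there are $c>0$ and $0<d<z_0/2$ such that both $L\cap\{Z\ge z_0+2d\}$ and $L\cap\{Z\le z_0-2d\}$ have probability at least $c$. Choose $R\ge\max\{k,2\}$ so that

$$c(z_0+2d)^s\ge(z_0+d)^s\quad(s\ge R),\qquad c(z_0-2d)^s\ge(z_0-d)^s\quad(s\le-R).$$

Take $t$ small enough that $|z_0(t)-z_0|<d$ and $z_0(t)<\gamma<z_1e^{-t}$. For $s\ge R$, Jensen's inequality on $L^c$ gives

$$\mathbb EZ_t^s\le qz_1^se^{(k-s)t}+(z_0+d)^s\le\mathbb E[Z^s;L^c]+\mathbb E[Z^s;L].$$

For $s\le-R$, we have $\mathbb EZ_t^s\le(z_0-d)^s\le\mathbb EZ^s$.

For $|s|\le R$, use $f_s(z)=\int_1^z(z-y)y^{s-2}\,dy$. This function is nonnegative, jointly continuous, and strictly convex in $z$. For $s\notin\{0,1\}$, every likelihood ratio satisfies $\mathbb Ef_s(Z)=(\mathbb EZ^s-1)/(s(s-1))$. Strict conditional Jensen gives $\mathbb Ef_s(Z)-\mathbb Ef_s(Z_0)>0$ for all real $s$, with $+\infty$ allowed. By Fatou's lemma this difference is lower semicontinuous in $s$, so it is bounded away from zero on $[-R,R]$. As $t\to0$, $\mathbb Ef_s(Z_t)\to\mathbb Ef_s(Z_0)$ uniformly on that interval. Hence $Z'=Z_t$ works for small $t>0$. □

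*Proof of Theorem 1.* (a) One positive and one negative moment bound make $\mathcal U(M)$ tight in $(0,\infty)$ and uniformly integrable. Weak limits keep mean one and, by Fatou's lemma, satisfy every moment bound. Since $g_\gamma$ is continuous and $0\le g_\gamma(x)\le x$, some history $X$ attains $W_F(\gamma;M)$.

If the receipt is not null, we may take $X$ nonconstant. Indeed, when $X=1$ is optimal, every compatible history is optimal by convexity of $g_\gamma$. Under either hypothesis of (a), the product $Z=XY$ thus has at least three support points. If $W_F>(1-\gamma)_+$, Lemma 8 gives a member of $\mathcal U(MN)$ with a larger value.

For a Gaussian request, $W_F\ge h_F(\gamma)>(1-\gamma)_+$ at every threshold because $Y$ has full support. For finite $\mathcal A$, all the bounds $M_sN_s$ exceed one. Mixing the constant $1$ with a small weight of a two-valued likelihood ratio that straddles $\gamma$ gives

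$$C_{\rm agg}(\gamma;M)>(1-\gamma)_+ .\tag{7}$$

This covers the remaining thresholds.

(b) Here $W_F=h_F$. Outside $(y_0,y_1)$, we have $h_F(\gamma)=(1-\gamma)_+$, and (7) gives strictness. Inside it, $h_F(\gamma)=p_F-\gamma q_F$, where $(p_F,q_F)$ is the pair of $\{Y=y_1\}$. By Lemma 7, equality holds exactly when this pair maximizes $p-\gamma q$ on $(0,1)^2$ under the finitely many convex constraints $b_s\le M_sN_s$.

Since $b_s(p_F,q_F)=N_s$, the active constraints are those with $M_s=1$. The point $(1/2,1/2)$ is strictly feasible, so the Karush–Kuhn–Tucker conditions are necessary and sufficient. By (4), they say that $(1,-\gamma)$ is a nonnegative combination of the active vectors $(1,-\gamma_s(y_0,y_1))$. This is the stated interval. □

### B.3 Small caps

*Proof of Proposition 5.* We show that

$$\lim_{\gamma\to\infty}\gamma^{\alpha-1}W_F(\gamma;M)=c_\alpha K_\alpha(M_\alpha-1).\tag{8}$$

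*Upper bound.* By (6), $g_\gamma(x)\le c_\alpha K_\alpha x^\alpha\gamma^{1-\alpha}$. Also $t^{\alpha-1}h_F(t)\le\mathbb E[Y^\alpha;Y>t]\to0$ as $t\to\infty$, so $g_\gamma(R)=o(\gamma^{1-\alpha})$ for fixed $R$. For large $R$, every compatible history satisfies

$$\mathbb E[X^\alpha;X\le R]\ge\big(\mathbb E[X;X\le R]\big)^\alpha\ge(1-M_\alpha R^{1-\alpha})^\alpha .$$

Splitting the expectation at $R$ gives

$$W_F(\gamma;M)\le g_\gamma(R)+c_\alpha K_\alpha\gamma^{1-\alpha}\{M_\alpha-(1-M_\alpha R^{1-\alpha})^\alpha\}.$$

Multiply by $\gamma^{\alpha-1}$, let $\gamma\to\infty$, and then let $R\to\infty$.

*Lower bound.* Let $t$ attain (6) and fix $0<\theta<1$. Let $X_\gamma$ equal $x=\gamma/t$ with probability $w=\theta(M_\alpha-1)x^{-\alpha}$, and $(1-wx)/(1-w)$ otherwise. As $\gamma\to\infty$,

$$\mathbb EX_\gamma^\alpha\to1+\theta(M_\alpha-1),\qquad \mathbb EX_\gamma^s\to1\quad(s<\alpha).$$

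All receipt entries exceed one, so $X_\gamma$ is eventually compatible. Its value satisfies

$$\mathbb Eg_\gamma(X_\gamma)\ge wx\,h_F(t)=\theta c_\alpha K_\alpha(M_\alpha-1)\gamma^{1-\alpha}.\tag{9}$$

Letting $\theta\to1$ proves (8).

The same argument applies to $Y=1$, for which (6) holds with $K_\alpha=1$. Hence, whenever all entries of $B$ exceed one,

$$\lim_{\gamma\to\infty}\gamma^{\alpha-1}C(\gamma;B)=c_\alpha(B_\alpha-1).\tag{10}$$

Take $B=MN$. Dividing (10) by (8) gives the first limit. Inverting the two monotone power-law asymptotics gives the second. □

### B.4 The discounted update

**Lemma 9 (Tests of a product).** *Let $s\in S$, and let $X$ be a likelihood ratio independent of $Y$ with $\mathbb EX^s<\infty$. The pair $(p,q)$ of any threshold event of $XY$ satisfies*

$$b_s(p,q)\le\overline N_s\,\mathbb EX^s,\qquad b_s(p,q)\le N_s+K_s(\mathbb EX^s-1).$$

*Proof.* Given $X=x$, the event is a threshold event of $Y$, with some pair $(p_x,q_x)\in\mathcal T^+$. Since $\mathbb EX=1$,

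$$p=\mathbb E[Xp_X],\quad 1-p=\mathbb E[X(1-p_X)],\quad q=\mathbb Eq_X,\quad 1-q=\mathbb E[1-q_X].\tag{11}$$

Applying (3) to both outcomes gives $b_s(p,q)\le\mathbb E[X^sb_s(p_X,q_X)]\le\overline N_s\mathbb EX^s$.

For the second inequality, first let $X$ take the values $x>1>x'$ with probabilities $w$ and $1-w$. Because the event is a threshold event, the range of $Y$ splits into three sets. On the first the event never occurs, on the second it occurs exactly when $X=x$, and on the third it always occurs. Let $(p_i,q_i)\in\mathcal T$ be the pairs of these sets, and put $n_i=m_s(p_i,q_i)$. Then

$$(p,q)=(p_3,q_3)+w\,(xp_2,q_2),\qquad (1-p,1-q)=(p_1,q_1)+(1-w)(x'p_2,q_2).$$

Subadditivity gives

$$b_s(p,q)\le n_3+wx^sn_2+n_1+(1-w)(x')^sn_2=(n_1+n_2+n_3)+n_2(\mathbb EX^s-1).$$

Here $n_1+n_2+n_3\le N_s$ by (3), $n_2\le K_s$, and $\mathbb EX^s\ge1$. This proves the inequality for two-valued $X$. For $X=1$ it follows from Lemma 6.

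Every mean-one law $\nu$ is a mixture of these cases. Keep its atom at one, and give the mean-one law on $\{x',x\}$, for $x'<1<x$, the mixing weight

$$\frac{(x-x')\,\nu(dx')\,\nu(dx)}{\mathbb E(X-1)_+}.$$

The pair $(p,q)$ and the moment $\mathbb EX^s$ are linear in $\nu$, and $b_s$ is convex. The inequality therefore passes to the mixture. □

**Lemma 10 (Ordering the two directions).** *If $0<q<p$ and $p+q\le1$, then $b_{1-\alpha}(p,q)\le b_\alpha(p,q)$ for all $\alpha>1$. For $0<q<p<1$, the condition $p+q\le1$ is equivalent to $p/q\ge(1-q)/(1-p)$.*

*Proof.* The equivalence follows from $p(1-p)-q(1-q)=(p-q)(1-p-q)$. Put $u=\log(p/q)$ and $v=\log\{(1-q)/(1-p)\}$, so that $u\ge v>0$. Then

$$b_{1/2+\theta}-b_{1/2-\theta}=2\sqrt{pq}\,\sinh(\theta u)-2\sqrt{(1-p)(1-q)}\,\sinh(\theta v).$$

The right side vanishes at $\theta=1/2$. The ratio $\sinh(\theta u)/\sinh(\theta v)$ is nondecreasing in $\theta>0$ because $z\coth z$ is increasing. Hence the right side is nonnegative for $\theta\ge1/2$. □

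*Proof of Theorem 2.* (a) For a compatible $X$, Lemma 9 places the pair of $\{XY>\gamma\}$ in $\mathcal R(D)$. Lemma 7 gives validity. Strictness follows from (1) and Lemma 6.

(b) The history $X=1$ is compatible, so Lemma 7 gives $\mathcal T\subseteq\mathcal R(B)$. Thus $B_s\ge\overline N_s>1$. The second claim follows by comparing (8) with (10).

(c) Maximizing the convex function $m_\alpha$ over the four deterministic tests gives $K_\alpha=a^\alpha/(a+1)$. Hence $N_\alpha-K_\alpha=a^{1-\alpha}/(a+1)$.

Let $X$ be the mean-one variable on $\{a^{-2},x\}$ with $x\ge a^2$, and let $w=\Pr(X=x)$. Its $\alpha$-th moment is continuous in $x$, equals the stated lower bound at $x=a^2$, and tends to infinity with $x$. Choose $x$ with $\mathbb EX^\alpha=M_\alpha$. By Lemma 10, $X$ is compatible.

The event $\{X=x,Y=a\}$ has $q=w/(a+1)$, $p=xaq$, and $1-p=(1-q)/a$. Using $wx^\alpha=M_\alpha-(1-w)a^{-2\alpha}$, we obtain

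$$b_\alpha(p,q)=K_\alpha wx^\alpha+a^{-\alpha}\frac{a+1-w}{a+1}=K_\alpha M_\alpha+\frac{a^{1-\alpha}}{a+1}=D_\alpha .$$

By Lemma 7, every valid $B$ has $B_\alpha\ge D_\alpha$. The reversed history $X^*$ is also compatible, and its product with $Y$ has a test with pair $(q,p)$. This gives $B_{1-\alpha}\ge D_\alpha=D_{1-\alpha}$. □

### B.5 The uniform saving

**Lemma 11 (Shifted tests).** *Let $(p,q)$ be the pair of a test with $p\ge q$, let $\alpha>1$ and $\Delta\ge0$, and put $\lambda=e^{(\alpha-1)\Delta}$. Then $b_\alpha(p,e^{-\Delta}q)$ is nondecreasing in $\Delta$, and*

$$\lambda m_\alpha(p,q)\le b_\alpha(p,e^{-\Delta}q)\le\min\{\lambda b_\alpha(p,q),\ \lambda m_\alpha(p,q)+1\}.\tag{12}$$

*For $\alpha\in\mathcal A$, the maximum defining $\sigma_\alpha$ exists, (2) holds, and some $(p,q)\in\mathcal T^+$ has $b_\alpha(p,e^{-\sigma_\alpha}q)=N_\alpha$.*

*Proof.* Monotonicity follows from (4) and is immediate at the two corners. The first term of $b_\alpha(p,e^{-\Delta}q)$ is $\lambda m_\alpha(p,q)$. The second is at most $m_\alpha(1-p,1-q)\le1-p$. This gives (12).

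The bound by $1-p$ and Lemma 6 also show that both terms are jointly continuous on $[0,\infty)\times\mathcal T^+$. The maximum over $\mathcal T^+$ is therefore continuous and nondecreasing in $\Delta$. It is at most $N_\alpha$ at zero. It is at least $\lambda K_\alpha$, because pairs with $p<q$ have $m_\alpha<1$ and cannot attain $K_\alpha$. Hence $\sigma_\alpha$ exists, the maximum equals $N_\alpha$ there, and $\sigma_\alpha\le\tau_\alpha$. The two upper bounds in (12) give the two lower bounds in (2). □

*Proof of Theorem 3.* (a) Let $\Delta$ be the claimed lower bound. We prove

$$W_F(\gamma;M)\le C_{\rm agg}(e^\Delta\gamma;M)\qquad(\gamma\ge1).\tag{13}$$

Take a compatible $X$, and let $(p,q)$ be the pair of $\{XY>\gamma\}$. We may assume $p-\gamma q>0$.

If $p+q>1$, pass to the reversal. By the two symmetry assumptions, $X^*$ is compatible and $(XY)^*$ has the law of the independent product $X^*Y$. Its threshold event $\{X^*Y\ge1/\gamma\}$ has pair $(1-q,1-p)$, and

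$$(1-q)-\gamma(1-p)=p-\gamma q+(\gamma-1)(p+q-1)\ge p-\gamma q .$$

It therefore suffices to bound $p-\gamma q$ for threshold events of compatible products with $0<q<p$ and $p+q\le1$.

Fix $\alpha\in\mathcal A$. If $\Delta\le\sigma_\alpha$, use (11) with $q_X$ replaced by $e^{-\Delta}q_X$. Inequality (3) gives

$$b_\alpha(p,e^{-\Delta}q)\le\mathbb E\big[X^\alpha b_\alpha(p_X,e^{-\Delta}q_X)\big]\le M_\alpha N_\alpha .$$

Otherwise $e^{(\alpha-1)\Delta}D_\alpha\le M_\alpha N_\alpha$, and the same conclusion follows from (12) and Lemma 9. Since $p+e^{-\Delta}q\le1$, Lemma 10 supplies the reverse constraints. Thus $(p,e^{-\Delta}q)\in\mathcal R(MN)$. Its value at threshold $e^\Delta\gamma$ is $p-\gamma q$, which proves (13).

For $0\le\varepsilon<\varepsilon_W(\delta)$, inequality (13) gives $C_{\rm agg}(e^{\varepsilon+\Delta};M)>\delta$. Hence $\varepsilon_{\rm agg}(\delta)\ge\varepsilon_W(\delta)+\Delta$. Positivity of $\Delta$ follows from Theorem 2(a).

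*Upper bounds in (b) and (c).* The function $W_F(\cdot\,;M)$ is convex, nonnegative, and tends to zero, so it decreases strictly while positive. Consequently,

$$\gamma>1,\quad W_F(\gamma;M)\ge\delta>0\quad\Longrightarrow\quad\delta<W_F(1;M),\quad \varepsilon_W(\delta)\ge\log\gamma.\tag{14}$$

Fix $\alpha\in\mathcal A$, $r'>r\ge1$, and $0<\theta<1$. Apply the construction in (9) to the single order $\alpha$ with both bounds equal to $r'$. For large $\gamma$, it gives a two-valued history $X$ that meets these bounds and has value at least $\delta=\theta c_\alpha K_\alpha(r'-1)\gamma^{1-\alpha}$. Define a symmetric receipt on $\mathcal A$ by

$$M_\beta=M_{1-\beta}=\max\{r',\mathbb EX^\beta,\mathbb EX^{1-\beta}\}.$$

Then $X$ is compatible and $M_\alpha=r'$. By (14) and the power bound in Lemma 7,

$$\Delta(\delta;M)\le\frac1{\alpha-1}\log\frac{r'N_\alpha}{\theta(r'-1)K_\alpha}.$$

As $r'\to\infty$ and $\theta\to1$, the right side tends to $\tau_\alpha$. Both infima are thus at most $\min_\alpha\tau_\alpha$.

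*Lower bounds in (b) and (c).* These follow from (a). For (c), note that $M_\alpha\ge r$ implies

$$\frac{M_\alpha N_\alpha}{D_\alpha}\ge\frac{N_\alpha}{K_\alpha+(N_\alpha-K_\alpha)/r},$$

and that the right side tends to $N_\alpha/K_\alpha$.

*Equality in (b).* Let $\alpha$ minimize $\sigma_\alpha$ and satisfy $K_\alpha\ge4$. Write $\sigma=\sigma_\alpha$. By Lemma 11, some $(p,q)\in\mathcal T^+$ has $b_\alpha(p,q')=N_\alpha$, where $q'=e^{-\sigma}q$. From (12) and $e^{(\alpha-1)\sigma}\le N_\alpha/K_\alpha$,

$$(p/q)^{\alpha-1}\ge m_\alpha(p,q)\ge K_\alpha(1-1/N_\alpha)\ge K_\alpha-1\ge3>\Big(\frac{\alpha}{\alpha-1}\Big)^{\alpha-1}.$$

In particular, $0<q<p<1$. Put $y_1=p/q'$, $y_0=(1-p)/(1-q')$, and $\gamma'=\gamma_\alpha(y_0,y_1)$. This is the mean on $[y_0,y_1]$ of the density proportional to $y^{\alpha-2}$. It is at least the corresponding mean on $[0,y_1]$, which is $(\alpha-1)y_1/\alpha$. Hence

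$$\gamma:=e^{-\sigma}\gamma'\ge\frac{\alpha-1}{\alpha}\cdot\frac pq>1 .$$

Let $\delta=p-\gamma'q'=q'(y_1-\gamma')>0$. By (4) and convexity, $(p,q')$ maximizes $\tilde p-\gamma'\tilde q$ subject to $b_\alpha(\tilde p,\tilde q)\le N_\alpha$. For $M\equiv1$, Lemma 7 gives $C_{\rm agg}(\gamma';M)\le\delta$. On the other hand, $W_F(\gamma;M)\ge p-\gamma q=\delta$. By (14), $\Delta(\delta;M)\le\sigma$, which matches (a). □

### B.6 Gaussian requests

*Proof of Corollary 4.* The request is symmetric and nonbinary, so $\Delta_*>0$ by (2) and Theorem 3(b). Fix $\alpha\in\mathcal A$ and put $\kappa=\alpha(\alpha-1)/2$. Then $N_\alpha=e^{\kappa\mu^2}$.

*The explicit bound and large $\mu$.* Let $\widetilde{\mathbb E}$ denote expectation after tilting by $Y^\alpha/N_\alpha$. Under this law, $\log Y$ is normal with variance $\mu^2$. With $\psi(u)=e^{-(\alpha-1)u}(1-e^{-u})_+$, we have

$$t^{\alpha-1}h_F(t)=N_\alpha\widetilde{\mathbb E}\,\psi(\log Y-\log t),\qquad \int\psi=\frac1{\alpha(\alpha-1)}.$$

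The normal density is at most $1/(\sqrt{2\pi}\mu)$, so (6) gives $K_\alpha\le N_\alpha/(k_\alpha\mu)$. Together with (2) and Theorem 3(b), this proves the explicit bound.

Taking $\log t$ equal to the tilted mean and using dominated convergence shows that $k_\alpha\mu K_\alpha/N_\alpha\to1$ as $\mu\to\infty$. By (2), both $\sigma_\alpha$ and $\tau_\alpha$ equal $\log(k_\alpha\mu)/(\alpha-1)+o(1)$. For large $\mu$, their minima over $\mathcal A$ occur at $\alpha_{\max}$.

*Small $\mu$.* Since $K_\alpha\ge1$, we have $\tau_\alpha\le\alpha\mu^2/2$. It suffices to show, for each $0<\theta<1$, that $\sigma_\alpha\ge\Delta:=\theta\alpha\mu^2/2$ for all small $\mu$. Suppose not. Then there are a sequence $\mu\to0$ and tests $\varphi$ with pairs $(p,q)\in\mathcal T^+$ such that $q\to q_0\in[0,1]$ and

$$b_\alpha(p,e^{-\Delta}q)>1+\kappa\mu^2 .\tag{15}$$

Put $f(z)=z^\alpha-1-\alpha(z-1)$. Then $f(z)=(\kappa+o(1))(z-1)^2$ as $z\to1$, and

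$$b_\alpha(p,q)-1=q\,f\Big(\frac pq\Big)+(1-q)\,f\Big(\frac{1-p}{1-q}\Big).\tag{16}$$

We have $(Y-1)/\mu\to G$ in every $L^r$ with $r<\infty$. Also $f(z)$ is at most a constant times $(z-1)^2+|z-1|^{\max\{\alpha,2\}}$. Hence $\|f(Y)\|_2=O(\mu^2)$.

Suppose $0<q_0<1$. Let $E$ be the upper tail of $G$ of probability $q_0$, and put $c=\mathbb E[G;E]$. Among tests of a given mean, an upper tail maximizes $\mathbb E[G\varphi]$. Therefore

$$0\le p-e^{-\Delta}q=\mathbb E[(Y-1)\varphi]+O(\mu^2)\le(c+o(1))\mu .$$

Applying (16) to the shifted pair gives

$$b_\alpha(p,e^{-\Delta}q)-1\le\Big(\frac{c^2}{q_0(1-q_0)}+o(1)\Big)\kappa\mu^2 .$$

Cauchy–Schwarz gives $c^2<q_0(1-q_0)$, strictly because $G$ is not two-valued. This contradicts (15).

Suppose $q_0=0$. By Jensen and Cauchy–Schwarz, the first term in (16) is at most $\mathbb E[f(Y)\varphi]\le\|f(Y)\|_2\sqrt q=o(\mu^2)$. Since $|p-q|\le\|Y-1\|_2\sqrt q=o(\mu)$, the second term is also $o(\mu^2)$. If $q_0=1$, the same estimates apply to $1-\varphi$. In both cases $b_\alpha(p,q)=1+o(\mu^2)$, and (12) gives

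$$b_\alpha(p,e^{-\Delta}q)\le e^{\theta\kappa\mu^2}\{1+o(\mu^2)\}=1+(\theta+o(1))\kappa\mu^2 .$$

This again contradicts (15).

Thus $\sigma_\alpha$ and $\tau_\alpha$ are both asymptotic to $\alpha\mu^2/2$. Taking minima over the finite set $\mathcal A$ in Theorem 3(b) completes the proof. □
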